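# Finding the densest observation via optimal transport: minimax bounds and a threshold for exact identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fonseca, Junca and Avella proposed a Wasserstein distributionally robust rule for selecting, from a sample in $\mathbb R^d$, the observation at which the unknown density is largest. We determine how accurately this observation can be found. For densities of Hölder smoothness $s\ge2$ with a nondegenerate highest mode, put $\kappa=(2s+d)/(s-1)$. For every small $t\ge0$, the minimax probability of missing the densest observation by more than $t$ has order
$$\min\{1,n^{1/d-1/\kappa}\}\exp\big(-\Theta(nt^{\max\{d,\kappa\}})\big),$$
and the transport rule attains it. In particular, the densest observation can be identified exactly, with probability tending to one, if and only if $1/s+1/d<1/2$. For $s\le3$, the uniform spherical kernel with an arbitrarily small bandwidth suffices.

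## 1 Introduction

Many procedures represent a mode by one of the observations. This avoids a search over a continuous space, and it is how density peak clustering chooses its centers (Rodriguez and Laio, 2014). The best possible representative is the observation with the largest true density.

Let $X_1,\dots,X_n$ be independent with law $\mathbb P$ and density $f$ on $\mathbb R^d$. Write $x^*$ for the highest mode, $J^*=f(x^*)$, and
$$J_n=\max_{i\le n}f(X_i),\qquad i^*\in\operatorname*{argmax}_{i\le n}f(X_i).\tag{1}$$
Fonseca, Junca and Avella (FJA below) estimate $i^*$ by the index $\hat\imath$ that maximizes a kernel average over a Wasserstein ball. Their main result, Theorem 5.1 with its corollary, bounds the probability that $X_{\hat\imath}$ is farther than a fixed $t$ from $X_{i^*}$, or from $x^*$, by $O(n^{-4/(d+4)})$. At a quadratic peak the constant has order $t^{-4}$, so the bound gives no information below the distance $n^{-1/(d+4)}$. They conjecture that faster rates are possible with bandwidths too small for the criterion to estimate $f$.

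For nondegenerate modes, we prove the following.

- We replace their four inequalities by exponential bounds with no logarithmic loss, and we bound the probability of $\hat\imath\ne i^*$ itself (Theorem 5.1).
- We prove matching lower bounds for all selection rules and all small $t\ge0$ (Theorem 5.2). They give the optimal error probability for exact identification and the threshold $1/s+1/d=1/2$.
- We confirm the conjecture in this class. When $s=3$, the uniform spherical kernel locates $x^*$ within $O_P(n^{-2/(d+6)}+n^{-1/d})$, however small its bandwidth. For $d\ge7$ it selects exactly $i^*$ with probability tending to one.

### 1.1 Related literature

Kernel estimation of the mode goes back to Parzen (1962). The minimax rate $n^{-(s-1)/(2s+d)}$ for $x^*$ is classical (Tsybakov, 1990; see also Donoho and Liu, 1991), and we do not claim it as new. Adaptive procedures are studied by Klemelä (2005) and Arias-Castro et al. (2022).

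The closest works restrict the maximization to the sample. Abraham et al. (2003, 2004) show that the in-sample and unrestricted kernel maximizers agree to within order $(\log n/n)^{1/d}$. Dasgupta and Kpotufe (2014) obtain the rate $n^{-1/(d+4)}$, up to logarithms, with nearest neighbors. Sinha and Tosh (2026) prove an analogue on the sphere with sparse representations. For three times differentiable densities, Theorem 1 of Zhang and Chen (2026) gives $(\log n/n)^{1/d}+(\log n/n)^{2/(d+6)}$. All these radii exceed the spacing $n^{-1/d}$ between observations, so they do not determine which observation is selected. To our knowledge, neither the minimax risk for the random target $X_{i^*}$ nor the threshold for exact identification was known.

As the bandwidth vanishes, the uniform spherical criterion becomes, after normalization, the optimistic likelihood of Nguyen et al. (2019). This is closely related to the distance to a measure of Chazal et al. (2011).

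Our proofs use standard peeling arguments (van der Vaart and Wellner, 1996) and Le Cam's two-point method (Tsybakov, 2009). Counting pairs while conditioning on the remaining points is familiar from stochastic geometry (Penrose, 2003). Controlling errors through near ties is in the spirit of margin arguments in classification (Audibert and Tsybakov, 2007).

### 1.2 Outline

Section 2 recalls transport duality. Section 3 defines the estimator and the class of densities. Section 4 reduces the transport criterion to a comparison of kernel averages. Section 5 states the main results, and the Appendix proves them.

**Notation.** The norm is Euclidean, $B(x,t)$ is a closed ball, $[n]=\{1,\dots,n\}$, and $\widehat{\mathbb P}_n$ is the empirical measure. Ties are broken by any measurable rule. Positive constants $c,C$ may change from line to line. Unless indicated otherwise, all constants depend only on $d$ and on the parameters $s,L,p,K$ introduced below.

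## 2 Distributionally robust optimization

Let $\mathcal B_\varepsilon(\widehat{\mathbb P}_n)$ be the set of probability measures on $\mathbb R^d$ within $p$-Wasserstein distance $\varepsilon$ of $\widehat{\mathbb P}_n$, where $p\ge1$.

**Theorem 2.1** (Blanchet and Murthy, 2019, Theorem 1). *If $F$ is bounded and upper semicontinuous and $\varepsilon>0$, then*
$$\sup_{\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_n)}\mathbb E_{\mathbb Q}F=\min_{\mu\ge0}\Big\{\mu\varepsilon^p+\frac1n\sum_{j=1}^n\sup_y\big(F(y)-\mu\|y-X_j\|^p\big)\Big\}.\tag{2}$$

## 3 The estimator and the class of densities

Given a kernel $f_{h,x}$ with center $x$ and bandwidth $h$, the FJA estimator is defined by
$$\widehat J^{(x)}=\sup_{\mathbb Q\in\mathcal B_\varepsilon(\widehat{\mathbb P}_n)}\mathbb E_{\mathbb Q}f_{h,x},\qquad \hat\imath\in\operatorname*{argmax}_{i\le n}\widehat J^{(X_i)},\qquad \widehat J=\widehat J^{(X_{\hat\imath})}.\tag{3}$$

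**Definition 3.1.** Let $s\ge2$ and $L\ge1$, and let $\ell$ be the largest integer strictly below $s$. A density $f$ belongs to $\mathcal F_s(L)$ if the following hold.

1. Its partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.
2. There is a point $x^*$ such that $f(x)\le f(x^*)-\frac1{2L}\min\{\|x-x^*\|,1/L\}^2$ for all $x$, and
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\le-\|x-y\|^2/L\quad\text{for }x,y\in B(x^*,1/L).$$

Any number of lower modes is allowed. We tune (3) through a single scale $r>0$, in one of two ways.

**(U) Uniform spherical case, $2\le s\le3$.** Here $p\ge1$, $f_{h,x}$ is the uniform density on $B(x,h)$, $h\in(0,r]$ is arbitrary, and $\varepsilon=r^{1+d/p}$.

**(S) Smooth case, $s\ge2$.** Here $p=2$, $h=r$, $0\le\varepsilon\le r^{s+1+d/2}$, and $f_{h,x}(y)=h^{-d}K((y-x)/h)$. The kernel $K$ is radial, $C^2$ and supported in $B(0,1)$, with $\int K=1$ and $\int u^\alpha K(u)\,du=0$ for $1\le|\alpha|\le\ell$.

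Kernels as in (S) are obtained by combining dilates of a radial bump. They take negative values when $s>2$, which (2) and (3) permit.

## 4 Reformulations

For a kernel $\phi$ on $\mathbb R^d$ and a profile $g$ on $[0,\infty)$, put
$$\hat f_\phi(x)=\frac1{nr^d}\sum_j\phi\Big(\frac{X_j-x}r\Big),\qquad f_\phi=\mathbb E\hat f_\phi,\qquad T_g=\hat f_{g(\|\cdot\|)}.$$

### 4.1 Uniform spherical case

Applying (2) to the indicator of $B(x,h)$, with $\lambda=\mu r^p$, gives
$$\frac{\operatorname{vol}B(0,h)}{r^d}\,\widehat J^{(x)}=\min_{\lambda\ge0}\{\lambda+T_{g_\lambda}(x)\},\qquad g_\lambda(v)=\big(1-\lambda(v-h/r)_+^p\big)_+.\tag{4}$$
Thus transport replaces a discontinuous kernel of width $h$ by a Lipschitz kernel whose width is governed by $\varepsilon$.

### 4.2 Smooth case

Write $K(u)=g(\|u\|)$ with $g$ even, and put $\eta=\varepsilon r^{-1-d/2}\le r^s$. For $\varepsilon>0$, formula (2) with $\lambda=\mu r^{d+2}$ gives
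$$\widehat J^{(x)}=\min_{\lambda\ge0}\{\lambda\eta^2+T_{g_\lambda}(x)\},\qquad g_\lambda(v)=\sup_{w\in\mathbb R}\{g(v+w)-\lambda w^2\}.\tag{5}$$

### 4.3 A common reduction

The minimizing $\lambda$ depends on the sample. We handle this dependence by placing the resulting kernels in one deterministic class.

**Definition 4.1.** Given a constant $\Lambda$, a kernel $\phi$ is *admissible* if
$$\phi(u)=\int_{(0,\Lambda]}(b-\|u\|)_+\,\nu(db)\tag{6}$$
for a signed measure $\nu$ of total variation at most $\Lambda$, and
$$\|f_\phi-f\|_\infty\le\Lambda r,\qquad\|\nabla f_\phi-\nabla f\|_\infty\le\Lambda r^{s-1}.\tag{7}$$

**Theorem 4.1.** *There are constants $\Lambda,r_0$ with the following property. Let $f\in\mathcal F_s(L)$, and use (U) or (S) with $n^{-1/(d+4)}\le r\le r_0$. On an event $\mathcal E$ with $\mathbb P^n(\mathcal E^c)\le Ce^{-cnr^d}$:*

1. *Some admissible $\phi$ satisfies $\hat f_\phi(X_{\hat\imath})\ge\hat f_\phi(X_{i^*})$.*
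2. *Both $X_{\hat\imath}$ and $X_{i^*}$ lie in $B(x^*,1/L)$.*
3. *In case (S), $K$ is admissible and $\sup_x|\widehat J^{(x)}-\hat f_K(x)|\le Cr^s$.*

The proof is in Section A.2.

## 5 Consistency and optimal rates

Define
$$\sigma=r^{s-1}+(nr^{d+2})^{-1/2},\qquad H(t)=\min\{nt^d,\ nr^dt^2(r+t)^2\}.$$

**Theorem 5.1.** *In the setting of Theorem 4.1, with $r_0$ small enough, there is a constant $C_0\ge1$ such that the following hold.*

1. *For $C_0\sigma\le t\le1/L$,*
$$\mathbb P^n(\|X_{\hat\imath}-x^*\|>t)\le Ce^{-cH(t)},\tag{8}$$
$$\mathbb P^n(\|X_{\hat\imath}-X_{i^*}\|>t)\le C\min\{1,n^{1/d}\sigma\}\,e^{-cH(t)}.\tag{9}$$
2. *The selected index satisfies*
$$\mathbb P^n(\hat\imath\ne i^*)\le Cn^{1/d}\sigma.\tag{10}$$
3. *In case (S), for $C_0r^s\le k\le1$,*
$$\mathbb P^n(|\widehat J-J_n|>k)\le Ce^{-cnr^dk^2},\qquad\mathbb P^n(|\widehat J-J^*|>k)\le Ce^{-cnr^dk^2}+e^{-cnk^{d/2}}.\tag{11}$$

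Our main theorem shows that no rule improves on (8)–(10), apart from constants, once $r$ is suitably chosen. Put
$$\kappa=\frac{2s+d}{s-1},\qquad D=\max\{d,\kappa\},\qquad\pi_n=\min\{1,n^{1/d-1/\kappa}\},\qquad r_n=n^{-1/(2s+d)}.$$

**Theorem 5.2.** *Suppose $\mathcal F_s(L)$ is nonempty, and let*
$$\mathcal R_n(t)=\inf_{\hat\jmath}\ \sup_{f\in\mathcal F_s(2L)}\mathbb P^n(\|X_{\hat\jmath}-X_{i^*}\|>t),$$
*where the infimum is over all, possibly randomized, rules with values in $[n]$. There are constants $n_0,t_0,\theta>0$ such that, for all $n\ge n_0$ and $0\le t\le t_0$,*
$$c\,\pi_n\,e^{-Cnt^D}\ \le\ \mathcal R_n(t)\ \le\ C\,\pi_n\,e^{-cnt^D}.\tag{12}$$
*The estimator (3), tuned by (U) or (S) with $r=\max\{r_n,\theta t^{D/(2s+d)}\}$, attains the upper bound. The lower bound already holds over two densities, one of which is any prescribed member of $\mathcal F_s(L)$.*

*The same statements hold for the target $x^*$, with $\pi_n$ replaced by $1$.*

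Note that $\mathcal R_n(0)$ is the minimax probability of selecting the wrong index, and that $d>\kappa$ is equivalent to $1/s+1/d<1/2$.

**Corollary 5.2.1.** *In the setting of Theorem 5.2:*

1. *If $1/s+1/d<1/2$, then $\mathcal R_n(0)\asymp n^{\frac1d-\frac{s-1}{2s+d}}\to0$. If $1/s+1/d=1/2$, then $\liminf_n\mathcal R_n(0)>0$. If $1/s+1/d>1/2$, then $\mathcal R_n(0)\to1$.*
2. *For each fixed $q>0$, the minimax value of $\mathbb E\min\{1,\|X_{\hat\jmath}-X_{i^*}\|\}^q$ has order $\pi_nn^{-q/D}$. The single scale $r=r_n$ attains it for every $q$, and also gives $\|X_{\hat\imath}-x^*\|=O_P(n^{-1/D})$.*
3. *Exact identification does not require knowing $s$. Take $r=n^{-\frac{d-2}{d(d+2)}}\log n$, and use (U) if $d\ge7$, or (S) designed for smoothness $7$ if $3\le d\le6$. Then $\mathbb P^n(\hat\imath\ne i^*)\to0$, uniformly over the class, whenever $1/s+1/d<1/2$.*

The proofs are in Sections A.3 and A.4.

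### 5.1 Scope of the results

Case (U) places no lower bound on $h$. It therefore covers the regime explored numerically in Section 5.1 of FJA, where $\widehat J^{(x)}$ is far from $f(x)$. For every $s>2$, the rate $n^{-1/D}$ is polynomially faster than their nearest neighbor benchmark $n^{-1/(d+4)}$.

The curvature condition in Definition 3.1 is stronger than the separation condition of FJA. Some quantitative condition on the peak is needed for any explicit rate in $t$. We do not treat degenerate peaks or the Gaussian kernel, and we do not match the two constants in the exponent of (12).

## A Proofs of the results

### A.1 Preliminaries

Translate so that $x^*=0$, and put $A=\sqrt d\,L$ and $\rho=1/(2\sqrt d\,L^2)$. The gradient of $f$ is $dL$-Lipschitz, so
$$\frac1{2L}\min\{\|x\|,1/L\}^2\le J^*-f(x)\le\frac{dL}2\|x\|^2.\tag{13}$$
In particular, $J^*\ge1/(2L^3)$, and $f\ge J^*-1/(8L^3)\ge3/(8L^3)$ on $B(0,\rho)$. Hence $ct^d\le\mathbb P(B(0,t))\le Ct^d$ for $t\le1$. By (13), an observation in $B(0,t/(2A))$ forces $\|X_{i^*}\|\le t$ when $t\le1/L$. This and a second application of (13) give
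$$\mathbb P^n(\|X_{i^*}\|>t)\le e^{-cnt^d}\quad(t\le1/L),\qquad\mathbb P^n(J^*-J_n>k)\le e^{-cnk^{d/2}}\quad(k\le1).\tag{14}$$

We use two published inequalities.

**(I) Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). For $\beta>0$, with probability at least $1-8(2n+1)^{d+1}e^{-n\beta^2/4}$, every closed ball $V$ satisfies
$$|\widehat{\mathbb P}_n(V)-\mathbb P(V)|\le\beta\max\{\widehat{\mathbb P}_n(V),\mathbb P(V)\}^{1/2}.$$

**(II) Local maximal inequality.** Let $\mathcal G$ be a pointwise measurable VC-subgraph class. Suppose its members are bounded by $U$ and vanish outside a common set of probability at most $w$. For an i.i.d. sample of size $m$ and any $\tau\ge0$, with probability at least $1-e^{-\tau}$,
$$\sup_{\psi\in\mathcal G}|(\widehat{\mathbb P}_m-\mathbb P)\psi|\le C'U\Big(\sqrt{w(1+\tau)/m}+\tau/m\Big),$$
where $C'$ depends only on the VC index. This combines the expectation bound of van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) with Talagrand's inequality in the form of Bousquet (2002).

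Throughout, $r_0\le1/2$ is decreased as needed. Note that $n\ge r^{-(d+4)}\ge32$.

### A.2 Proof of the reformulation

*Proof of Theorem 4.1.* For a constant $\delta\le1/2$ to be fixed below, let $\mathcal E$ be the event that $B(0,\rho)$ contains an observation and
$$|\widehat{\mathbb P}_n(V)-\mathbb P(V)|\le\delta(\mathbb P(V)+r^d)\quad\text{for every closed ball }V.\tag{15}$$
Inequality (I) with $\beta=\delta r^{d/2}$ implies (15), by the arithmetic–geometric mean inequality. Since $nr^d\ge n^{4/(d+4)}$, we get $\mathbb P^n(\mathcal E^c)\le Ce^{-cnr^d}$.

Work on $\mathcal E$ and write $z=X_{i^*}$. Then $f(z)\ge J^*-1/(8L^3)$, so $f\ge1/(4L^3)$ on a ball of constant radius around $z$.

For $\varepsilon>0$, let $\lambda$ attain the minimum in (4) or (5) at $x=z$. This $\lambda$ is also feasible at $x=X_{\hat\imath}$, and $\widehat J^{(X_{\hat\imath})}\ge\widehat J^{(z)}$. Therefore
$$T_{g_\lambda}(X_{\hat\imath})\ge T_{g_\lambda}(z).$$
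For item 1, it remains to show that $\phi=g_\lambda(\|\cdot\|)/\int g_\lambda(\|u\|)\,du$ is admissible. To verify (6), we use the identity
$$\gamma(v)=\int_{(0,\infty)}(b-v)_+\,d\gamma'(b),$$
which holds for every compactly supported Lipschitz profile $\gamma$ whose derivative has bounded variation.

*Case (U).* Comparison with the multiplier $1$, together with (15), gives
$$\lambda+T_{g_\lambda}(z)\le1+r^{-d}\widehat{\mathbb P}_n(B(z,2r))\le C.$$
If $\lambda\le1/(2b^p)$, then $g_\lambda\ge1/2$ on $[0,b]$, and (15) gives $T_{g_\lambda}(z)\ge cb^d-1$ provided $br$ is small. This is impossible for a sufficiently large constant $b$. Hence $c\le\lambda\le C$.

The profile $g_\lambda$ is supported in $[0,1+\lambda^{-1/p}]$, its derivative has variation at most $2p\lambda^{1/p}$, and $\int g_\lambda(\|u\|)\,du\ge c$. This gives (6). Moreover, $\phi$ is an even probability density with bounded support. Thus $\|f_\phi-f\|_\infty\le Cr$, and for $2\le s\le3$,
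$$\nabla f_\phi(x)-\nabla f(x)=\int\phi(u)\Big[\frac{\nabla f(x+ru)+\nabla f(x-ru)}2-\nabla f(x)\Big]du=O(r^{s-1}).$$
This gives (7).

*Case (S).* Taylor's formula and the vanishing moments give
$$\|f_K-f\|_\infty\le Cr^s,\qquad\|\nabla f_K-\nabla f\|_\infty\le Cr^{s-1}.\tag{16}$$
So $K$ is admissible, and if $\varepsilon=0$ we take $\phi=K$.

Suppose $\varepsilon>0$. For any multiplier $\lambda'\ge\|g\|_\infty$, the function $g_{\lambda'}$ vanishes outside $[-2,2]$, and
$$0\le g_{\lambda'}-g\le\|g'\|_\infty^2/(4\lambda').$$
Taking $\lambda'=1/\eta$ in (5) and using (15), we obtain
$$0\le\widehat J^{(x)}-T_g(x)\le C\eta\quad\text{for every }x.\tag{17}$$
This proves item 3.

Let $M=\|g''\|_\infty$, and choose an interval $(v_1,v_2]\subset(0,1)$ on which $|g'|\ge c$. Taylor's formula gives $g_\lambda-g\ge(g')^2/(4\lambda+2M)$. For small $\delta$, (15) shows that the annulus $\{y:v_1r<\|y-z\|\le v_2r\}$ has empirical mass at least $cr^d$. Consequently,
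$$c/(1+\lambda)\le T_{g_\lambda}(z)-T_g(z)\le\widehat J^{(z)}-T_g(z)\le C\eta.$$
Thus $\lambda\ge c/\eta$. It follows that $g_\lambda$ is supported in $[-2,2]$ and that $\|\phi-K\|_1\le Cr^s$. With (16), this gives (7).

The function $g_\lambda(v)+Mv^2/2$ is a supremum of convex functions. So the distributional derivative $g_\lambda''$ is a measure bounded below by $-M\,dv$. It is supported in $[-2,2]$ and has total mass zero, so its total variation is at most $8M$. This gives (6).

*Localization.* In both cases, $\Lambda$ does not depend on $\delta$ once $\delta$ is small. Since $(b-\|u\|)_+=\int_0^b\mathbf 1\{\|u\|\le v\}\,dv$, relations (6), (7) and (15) give
$$\|\hat f_\phi-f\|_\infty\le C\delta+\Lambda r,$$
with $C$ independent of $\delta$. Fix $\delta$ and $r_0$ so that the right side is at most $1/(8L^3)$. Item 1 then yields $f(X_{\hat\imath})\ge J^*-3/(8L^3)$. Item 2 follows from (13). ∎

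### A.3 Proof of the upper bounds

Let $S\subset[n]$ be deterministic with $|S|\ge n/2$. Write $\widehat{\mathbb P}_S$ and $\hat f^S_\phi$ for the empirical measure and kernel average of this subsample, and put $N^S_\phi=\hat f^S_\phi-f_\phi$.

**Lemma A.1.** *For each $R>0$ there is a random variable $G^S(R)$, depending only on $(X_j)_{j\in S}$, such that for all admissible $\phi$ and all $x,y\in B(0,R)$,*
$$|N^S_\phi(x)|\le G^S(R),\qquad|N^S_\phi(x)-N^S_\phi(y)|\le G^S(R)\|x-y\|/r.$$
*For all $u>0$, it satisfies*
$$\mathbb P^n(G^S(R)\ge u)\le C(1+R/r)^de^{-cnr^d\min\{u,u^2\}},\qquad\mathbb E\,G^S(R)^2\le\frac{C(1+R/r)^d}{nr^d}.\tag{18}$$

*Proof.* Consider the functions
$$z\mapsto(b-\|z-x\|/r)_+,\qquad z\mapsto\frac{\langle e,z-x\rangle}{\|z-x\|}\,\mathbf 1\{b'r<\|z-x\|<br\},$$
where $\|x\|\le R$, $\|e\|=1$ and $0\le b'<b\le\Lambda$. The second function is zero at $z=x$. Let $G^S(R)$ be $\Lambda r^{-d}$ times the supremum of $|(\widehat{\mathbb P}_S-\mathbb P)\psi|$ over both families.

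The bound on $|N^S_\phi(x)|$ follows from (6). Now move $x$ at unit speed in direction $e$. Except at finitely many positions, the derivative of the first function is $r^{-1}$ times the second, with $b'=0$. Integrating along the segment from $x$ to $y$, and then against $\nu$, gives the increment bound.

The subgraphs in each family are described by a fixed Boolean combination of polynomial inequalities of bounded degree. Their VC indices therefore depend only on $d$. Both families are pointwise measurable: the first by continuity, and the second by approximating open annuli from inside.

Cover $B(0,R)$ by $C(1+R/r)^d$ balls of radius $r$. When $x$ ranges over one of them, the functions are uniformly bounded and vanish outside a common set of probability at most $Cr^d$. Inequality (II) and a union bound give the tail estimate. Integrating it, using $nr^d\ge1$, gives the second moment. ∎

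For $0<R\le1/L$, call $(x,y)$ an *$R$-inversion for $S$* if
$$\|x\|\le1/L,\qquad R/2<\|y\|\le R,\qquad f(x)\ge\max\Big\{f(y),\max_{j\in S}f(X_j)\Big\},$$
and $\hat f^S_\phi(y)\ge\hat f^S_\phi(x)$ for some admissible $\phi$. We allow $x=y$.

**Lemma A.2.** *There are constants $C_1,C_2\ge1$ such that:*

1. *Every $R$-inversion for $S$ satisfies $\|x\|\le AR$ and*
$$0\le f(x)-f(y)\le C_1R\Big(\sigma+\frac{G^S(AR)}{r+R}\Big).\tag{19}$$
2. *If $R\ge C_2\sigma$, there is an event $\Omega^S_R$, depending only on $(X_j)_{j\in S}$, outside which no $R$-inversion exists, and*
$$\mathbb P^n(\Omega^S_R)\le Ce^{-cH(R)}.\tag{20}$$

*Proof.* By (13), $\|x\|^2/(2L)\le J^*-f(y)\le dLR^2/2$. So $\|x\|\le AR$ and $\|x-y\|\le2AR$. Decompose $\hat f^S_\phi=f+(f_\phi-f)+N^S_\phi$. Then (7) and Lemma A.1 give
$$f(x)-f(y)\le2A\Lambda Rr^{s-1}+G^S(AR)\min\{2,2AR/r\},$$
which implies (19).

Put $C_2=32LC_1$ and
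$$\Omega^S_R=\{X_j\notin B(0,R/(4A))\text{ for all }j\in S\}\cup\{G^S(AR)\ge R(r+R)/C_2\}.$$
Outside this event, an inversion would satisfy, by (13),
$$f(x)-f(y)\ge\frac{R^2}{8L}-\frac{R^2}{32L}=\frac{3R^2}{32L}.$$
But (19) would give $f(x)-f(y)\le2R^2/(32L)$, a contradiction.

By (18),
$$\mathbb P^n(\Omega^S_R)\le e^{-cnR^d}+C(1+R/r)^de^{-cnr^dR^2(r+R)^2}.$$
Since $nr^{d+4}\ge1$, we have $(R/r)^4\le nr^dR^4$. The polynomial factor is therefore absorbed by the exponential. ∎

*Proof of Theorem 5.1.* The function $H$ is increasing and satisfies $2H(t)\le H(2t)\le2^{d+4}H(t)$. For $t\le1$ we also have $H(t)\le4nr^d$. As $\sigma\ge n^{-1/2}$ and $nr^d\ge n^{4/(d+4)}$,
$$\mathbb P^n(\mathcal E^c)\le C\min\{1,n^{1/d}\sigma\}\,e^{-cH(t)}\qquad(0\le t\le1).\tag{21}$$
In Steps 1 and 2, $R$ ranges over the radii $2^{-m}/L$, $m\ge0$. Almost surely on $\mathcal E$, exactly one of them satisfies $R/2<\|X_{\hat\imath}\|\le R$.

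*Step 1: distance to the mode.* By Theorem 4.1, $(X_{i^*},X_{\hat\imath})$ is an $R$-inversion for $[n]$ at that radius. For $C_2\sigma\le t\le1/L$, Lemma A.2 gives
$$\mathbb P^n(\mathcal E,\ \|X_{\hat\imath}\|>t)\le C\sum_{R>t}e^{-cH(R)}\le C\sum_{m\ge0}e^{-c2^mH(t)}.$$
With (21), this proves (8) when $H(t)\ge1$. When $H(t)<1$, (8) is trivial.

Take $C_0\ge2C_2$. If $n^{1/d}\sigma>1$, then (10) is trivial, and (9) follows from the bound just proved and (14), both applied at $t/2$.

*Step 2: distance to the densest observation.* Suppose $n^{1/d}\sigma\le1$. For $R<C_2\sigma$, define $\Omega^S_R$ to be the whole sample space. For such radii $H(R)\le nR^d\le C_2^d$, so (20) now holds for every $R$. Put
$$p_R=\mathbb P^n(\mathcal E,\ \hat\imath\ne i^*,\ R/2<\|X_{\hat\imath}\|\le R).$$

Suppose this event occurs with $i^*=i$ and $\hat\imath=j$, and let $S=[n]\setminus\{i,j\}$. Because $\phi$ is even, the observations $X_i$ and $X_j$ together contribute the same amount to $\hat f_\phi(X_i)$ and to $\hat f_\phi(X_j)$. Hence $(X_i,X_j)$ is an $R$-inversion for $S$. So $\Omega^S_R$ occurs, and
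$$\|X_i\|\le AR,\qquad R/2<\|X_j\|\le R,\qquad0\le f(X_i)-f(X_j)\le w,\tag{22}$$
where $w=C_1R(\sigma+G^S(AR)/r)$.

For a fixed pair $(i,j)$, the variable $w$ and the event $\Omega^S_R$ are determined by the subsample $S$, which is independent of $(X_i,X_j)$. Along each ray from the origin, $f$ decreases at rate at least $R/(2L)$ between the radii $R/2$ and $R$. So, given $X_i$ and $w$, the values of $X_j$ allowed by (22) have volume at most $CR^{d-2}w$. The conditional probability of (22), given the subsample, is therefore at most $CR^{2d-2}w$.

Sum over ordered pairs, and apply Cauchy–Schwarz with (18) and (20):
$$p_R\le Cn^2R^{2d-1}\,\mathbb E\Big[\Big(\sigma+\frac{G^S(AR)}r\Big)\mathbf 1_{\Omega^S_R}\Big]\le Cn^2R^{2d-1}\sigma(1+R/r)^{d/2}e^{-cH(R)}.$$
Put $\zeta=n^{1/d}R$. Then $R/r\le\zeta$ and $nr^{d+2}R^2\ge R^2/\sigma^2\ge\zeta^2$, so $H(R)\ge\min\{\zeta^d,\zeta^2\}$. Splitting the exponential in two gives
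$$p_R\le Cn^{1/d}\sigma\,\Big[\zeta^{2d-1}(1+\zeta)^{d/2}e^{-c\min\{\zeta^d,\zeta^2\}}\Big]e^{-cH(R)}.$$
The bracket has a uniformly bounded sum over any geometric sequence of ratio $2$. Summing over all $R$ and adding (21) proves (10).

If $\|X_{\hat\imath}-X_{i^*}\|>t$, then $2AR>t$, and hence $H(R)\ge cH(t)$. Summing over these radii and adding (21) proves (9).

*Step 3: the optimal values.* Note that $\sigma\le2r$. Set $R=\min\{1/L,\ 2C_2r+\sqrt k\}$. For small $r_0$, we have $R\ge C_2\sigma$ and $H(R)\ge cnr^dk^2$. By Step 1, (14) and (21), with probability at least $1-Ce^{-cnr^dk^2}$ the event $\mathcal E$ occurs and both $X_{\hat\imath}$ and $X_{i^*}$ lie in $B(0,R)$. In that case, Theorem 4.1 and (16) give
$$|\widehat J-J_n|\le\max_{i\in\{\hat\imath,i^*\}}|\widehat J^{(X_i)}-f(X_i)|\le Cr^s+G^{[n]}(R).$$
For $C_0$ large, the first inequality in (11) follows from (18) with $u=k/2$. The polynomial factor is absorbed because $R/r\le2C_2+(nr^dk^2)^{1/4}$. The second inequality follows by applying the first and (14) at $k/2$, after doubling $C_0$. ∎

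### A.4 Proof of minimax optimality

Fix $f_0\in\mathcal F_s(L)$ with mode $0$, and write $J^*=f_0(0)$. Let $\chi$ be a smooth radial function with $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Let $e_1$ be the first coordinate vector. For a slope $a\ge0$ and a width $b>0$, define
$$f_a(x)=f_0(x)+a\langle e_1,x\rangle\,\chi(x/b).$$

**Lemma A.3.** *There are constants $\delta_1\le1/(4L)$ and $b_0\le\rho$ such that, whenever $b\le b_0$ and $0\le a,a'\le\delta_1b^{s-1}$:*

1. *$f_a\in\mathcal F_s(2L)$, and $f_a\ge1/(4L^3)$ on $B(0,b)$.*
2. *The modes satisfy $\|x_a^*-x_{a'}^*\|\ge|a-a'|/(dL)$.*
3. *$1-\int\sqrt{f_0f_a}\le Ca^2b^{d+2}$.*

*Proof.* The perturbation is odd, so it integrates to zero. Its derivatives up to order $\max\{\ell,2\}$, and the Hölder seminorms in Definition 3.1, are at most $C\delta_1$. For small $\delta_1$, therefore, $f_a$ is a density with the required smoothness and lower bound. It is also strongly concave on $B(0,1/L)$, with modulus $1/(2L)$.

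Outside $B(0,b)$ we have $f_a=f_0<f_a(0)$, so the maximum is attained in $B(0,b)$. Since $\nabla f_a(0)=ae_1$, strong concavity gives $\|x_a^*\|\le2La\le b/2$. In particular, $B(x_a^*,1/(2L))\subset B(0,1/L)$. The growth condition for $\mathcal F_s(2L)$ follows from strong concavity inside $B(0,1/L)$, and from $f_a\le J^*-1/(2L^3)$ outside it.

As $x_a^*\in B(0,b/2)$, we have $\nabla f_0(x_a^*)=-ae_1$. Item 2 follows because $\nabla f_0$ is $dL$-Lipschitz. Item 3 follows from
$$1-\int\sqrt{f_0f_a}\le\frac12\int_{B(0,b)}\frac{(f_a-f_0)^2}{f_0}.\qquad∎$$

Write $\mathbb P_a^n$ for the law of the sample under $f_a$. For probability densities $q_0,q_1$ and a measurable set $V$, Cauchy–Schwarz gives Le Cam's inequality
$$\int_V\min\{q_0,q_1\}\ge\frac12\Big(\int_V\sqrt{q_0q_1}\Big)^2.\tag{23}$$

*Proof of Theorem 5.2.*

*Upper bounds.* Apply Theorem 5.1 to $\mathcal F_s(2L)$, and choose $\theta^{s-1}=1/(2C_0)$. For large $n_0$ and small $t_0$, the stated scale lies in $[n^{-1/(d+4)},r_0]$. Since $r\ge r_n$,
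$$\sigma\le2r^{s-1}=\max\{2n^{-1/\kappa},\ t^{D/\kappa}/C_0\}.$$

If $t\le2C_0n^{-1/\kappa}$, then $r=r_n$ and $nt^D\le C$. The upper bound in (12) follows from (10), and the bound for $x^*$ is trivial.

Otherwise $t\ge C_0\sigma\ge r^{s-1}$, and
$$H(t)\ge\min\{nt^d,\ nr^{2s+d}\}\ge cnt^D.$$
Inequality (8) now gives the bound for $x^*$, and (9) gives the upper bound in (12) when $d\le\kappa$. When $d>\kappa$, we have $n^{1/d}\sigma\le2\pi_n\max\{1,(nt^d)^{1/\kappa}\}$, and the last factor is absorbed by the exponential in (9).

*Lower bounds.* Every risk under consideration is nonincreasing in $t$, so it suffices to treat $n^{-1/D}\le t\le t_0$.

*Case $d<\kappa$.* Take $a=5dLt$ and $b=(a/\delta_1)^{1/(s-1)}$. The two modes are at least $5t$ apart, and $a^2b^{d+2}\le Ct^\kappa$. By (23), every rule satisfies
$$\sum_{v\in\{0,a\}}\mathbb P_v^n(\|X_{\hat\jmath}-x_v^*\|>2t)\ge\tfrac12(1-Ct^\kappa)^{2n}\ge\tfrac12e^{-C_3nt^\kappa}.$$
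This proves the lower bound for $x^*$. By (14), applied in $\mathcal F_s(2L)$,
$$\sum_{v\in\{0,a\}}\mathbb P_v^n(\|X_{\hat\jmath}-X_{i^*}\|>t)\ge\tfrac12e^{-C_3nt^\kappa}-2e^{-c_3nt^d}.$$
Choose $t_0$ so that $c_3t_0^{d-\kappa}\ge C_3+\log8$. Since $nt^\kappa\ge1$, the right side is at least $\frac14e^{-C_3nt^\kappa}$.

*Case $d\ge\kappa$.* The lower bound for $x^*$ holds because, under $f_0$, the ball $B(0,t)$ contains no observation with probability at least $e^{-Cnt^d}$.

For $X_{i^*}$, we construct samples on which $f_0$ and $f_a$ prefer different observations. Take
$$M=7A,\qquad a=\delta_1n^{-1/\kappa},\qquad b=\max\{r_n,2Mt\}.$$
Lemma A.3 applies for large $n_0$ and small $t_0$. Since $t\ge n^{-1/d}\ge n^{-1/\kappa}$, we have $a\le\delta_1t$ and $a^2b^{d+2}\le Ct^d$. Define
$$\Gamma=\big\{(x,y):\ \|x+3te_1\|<t,\ \ \langle e_1,y\rangle\ge0,\ \ \|y\|\le Mt,\ \ 0<f_0(x)-f_0(y)<at\big\}.$$

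We first bound the volume of $\Gamma$ from below. Fix $x$ with $\|x+3te_1\|<t$, and put $\alpha=J^*-f_0(x)$. By (13),
$$2t^2/L\le\alpha<\alpha+at\le9dLt^2.$$
For each unit vector $\omega$, the function $u\mapsto J^*-f_0(u\omega)$ is $dLMt$-Lipschitz on $[0,Mt]$. It is at most $\alpha$ for $u\le2t/A$, and it exceeds $\alpha+at$ at $u=Mt$. So it takes values in $(\alpha,\alpha+at)$ on a subset of $[2t/A,Mt]$ of length at least $a/(dLM)$. Integrating over the hemisphere $\langle e_1,\omega\rangle\ge0$, and then over $x$, gives
$$\operatorname{vol}(\Gamma)\ge c\,a\,t^{2d-1}.\tag{24}$$

Now let $(x,y)\in\Gamma$. Both points lie in $B(0,Mt)\subset B(0,b/2)$, and $\langle e_1,y-x\rangle>2t$. Hence
$$\|x-y\|>2t,\qquad f_0(x)>f_0(y),\qquad f_a(y)-f_a(x)>-at+2at>0.$$
If $\|z\|>Mt$, then $a\le\|z\|/(4L)$. Using (13), and the equality $f_a=f_0$ outside $B(0,1/L)$, we obtain
$$\max\{f_0(z),f_a(z)\}\le J^*-\frac{M^2t^2}{4L}<J^*-9dLt^2\le f_0(y)\le f_a(y).$$

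For $i\ne j$, let $V_{ij}$ be the set of samples with $(X_i,X_j)\in\Gamma$ and all other observations outside $B(0,Mt)$. These $n(n-1)$ sets are disjoint. On $V_{ij}$, the densest observation is $X_i$ under $f_0$ and $X_j$ under $f_a$, and no point is within $t$ of both. By (23), (24) and Lemma A.3, the sum of the two error probabilities of any rule is at least
$$\begin{aligned}\sum_{i\ne j}\int_{V_{ij}}\min\{f_0^{\otimes n},f_a^{\otimes n}\}&\ge cn^2\operatorname{vol}(\Gamma)\Big(\int_{\|z\|>Mt}\sqrt{f_0f_a}\Big)^{2(n-2)}\\&\ge cn^2a\,t^{2d-1}(1-Ct^d)^{2n}\\&\ge cn^{1/d-1/\kappa}e^{-Cnt^d}.\end{aligned}$$
The last step uses $t\ge n^{-1/d}$. This proves (12). ∎

*Proof of Corollary 5.2.1.*

*Item 1.* The first two assertions are (12) at $t=0$. Suppose now that $d<\kappa$, and fix an integer $m\ge1$. Take
$$t=mn^{-1/d},\qquad b=r_n,\qquad a_k=3dLkt\quad(k\in[m]).$$
Then $na_k^2b^{d+2}=(a_k/b^{s-1})^2\to0$. So Lemma A.3 applies for large $n$, and the total variation distance between $\mathbb P^n_{a_k}$ and $\mathbb P_0^n$ tends to zero.

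The balls $B(x^*_{a_k},t)$ are disjoint. For any rule, one of them therefore contains $X_{\hat\jmath}$ with $\mathbb P_0^n$-probability at most $1/m$. For that $k$, (14) gives
$$\mathbb P^n_{a_k}(\hat\jmath=i^*)\le1/m+e^{-cm^d}+o(1),$$
uniformly over rules. Let $n\to\infty$ and then $m\to\infty$.

*Item 2.* At $r=r_n$ we have $\sigma=2n^{-1/\kappa}$. With $\zeta=n^{1/D}t$, we also have $H(t)\ge\min\{\zeta^d,\zeta^2\}$. Use (10) for $t<C_0\sigma$, (9) for $C_0\sigma\le t\le1/(2L)$, and monotonicity for larger $t$. Together they give
$$\mathbb P^n(\|X_{\hat\imath}-X_{i^*}\|>t)\le C\pi_ne^{-c\min\{\zeta^d,\zeta^2\}}\qquad(0\le t\le1).$$
Integration against $qt^{q-1}dt$ proves the upper bound. The lower bound follows from Markov's inequality and (12) at $t=n^{-1/D}$. The assertion about $x^*$ follows from (8).

*Item 3.* Put $s'=\min\{s,3\}$ in case (U) and $s'=\min\{s,7\}$ in case (S). Since $1/3+1/7<1/2$, we still have $1/s'+1/d<1/2$, which is equivalent to $(s'-1)(d-2)>d+2$.

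The class is contained in $\mathcal F_{s'}(2\sqrt d\,L)$, the tuning is valid for $s'$, and $n^{-1/(d+4)}\le r\le r_0$ for large $n$. By (10),
$$\mathbb P^n(\hat\imath\ne i^*)\le Cn^{1/d}r^{s'-1}+C(\log n)^{-(d+2)/2}\longrightarrow0.\qquad∎$$

## References

C. Abraham, G. Biau, and B. Cadre. Simple estimation of the mode of a multivariate density. *Canadian Journal of Statistics*, 31:23–34, 2003.

C. Abraham, G. Biau, and B. Cadre. On the asymptotic properties of a simple estimate of the mode. *ESAIM: Probability and Statistics*, 8:1–11, 2004.

E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, 16, 2022. arXiv:2104.07870.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633, 2007.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44:565–600, 2019.

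S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems*, 27:2555–2563, 2014.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript.

J. Klemelä. Adaptive estimation of the mode of a multivariate density. *Journal of Nonparametric Statistics*, 17:83–105, 2005.

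V. A. Nguyen, S. Shafieezadeh-Abadeh, M.-C. Yue, D. Kuhn, and W. Wiesemann. Optimistic distributionally robust optimization for nonparametric likelihood approximation. arXiv:1910.10583, 2019.

E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33:1065–1076, 1962.

M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

A. Rodriguez and A. Laio. Clustering by fast search and find of density peaks. *Science*, 344:1492–1496, 2014.

K. Sinha and C. Tosh. Optimal rates for density and mode estimation with expand-and-sparsify representations. arXiv:2602.06175, 2026.

A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26, 1990.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

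Y. Zhang and Y.-C. Chen. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.
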